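\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{propos}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Zero-delay distributed estimation of random fields with quality feedback:
Worst-case rate loss and number of feedback rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how closely quality feedback can bring a wireless sensor network to Shannon's rate-distortion function $R(D)$, the limit for a single encoder that sees all readings in advance. Sensor nodes (SNs) observe a field with an arbitrary known law and finite variances. A fusion center (FC) estimates every reading in the slot in which it is taken. Feedback and common randomness are free, and the cost is the joint entropy of the messages. In the proposed \emph{myopic} policies, each SN compares its current reading with random thresholds, placed according to the FC's current estimate and its variance. With unrestricted feedback, a \emph{sequential} policy attains mean squared error (MSE) at most $(1+\epsilon)^2D$ at cost at most $(1+50/\epsilon)R(D)$, for every $\epsilon>0$. No distributed zero-delay scheme can improve this guarantee beyond the constant $50$. For readings in $[0,1]$, a \emph{parallel} policy uses only $J$ feedback rounds per slot. For fixed $J$ and $D\to0$, the worst-case ratio between the least cost at MSE $2D$ and $R(D)$ is $D^{-1/(2^{J+1}-2)}$, up to logarithmic factors. Moreover, $\Theta(\log\log(1/D))$ rounds per slot are sufficient, and in the worst case necessary, to come within universal constant factors of Shannon's limit in both MSE and cost.
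\end{abstract}

\section{Introduction}
The readings of a dense wireless sensor network (WSN) are highly redundant in space and time. An encoder with access to all of them could describe the field with mean squared error (MSE) $D$ using about $R(D)$ nats per reading, often a tiny fraction of a bit. A WSN has no such encoder. Each sensor node (SN) sees only its own readings, and the fusion center (FC) needs its estimates immediately.

Michelusi and Mitra \cite{P1,P2} proposed to coordinate the SNs by \emph{quality feedback}: the FC announces how uncertain it is, and the SNs adjust their activity accordingly. For a scalar Gauss--Markov process, they found numerically that myopic policies perform about as well as dynamic programming \cite{P2}. Their model has one feedback message per slot and leaves quantization aside. This raises two questions. Can myopic quality feedback compete with \emph{every} scheme, on \emph{every} field? And how often must the FC speak?

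In this paper, we answer both questions in the worst case over fields, with the cost measured by the joint entropy of the messages. We assume neither Gaussianity nor stationarity nor a Markov property. Our guarantees do not depend on the number of SNs or on the horizon.

For a \emph{sequential scheme}, in which the FC updates its instruction after each answer, we design a myopic policy (MP) with MSE at most $(1+\epsilon)^2D$ and cost at most $(1+50/\epsilon)R(D)$, for any field with finite variances (Theorem~\ref{thm:seq}). For every $\epsilon$, we exhibit a Gaussian field on which all distributed zero-delay schemes with this MSE cost at least $(1+1/(11\epsilon))R(D)$ (Theorem~\ref{thm:seqconv}). The MP can be run on one collision channel, even if the FC only detects whether the channel is busy.

For a \emph{parallel scheme}, in which all SNs answer simultaneously in each of $J$ rounds per slot, we consider readings in $[0,1]$. We show that the worst-case loss in cost at MSE $2D$ is $D^{-1/(2^{J+1}-2)}$ up to logarithmic factors, \emph{i.e.}, $D^{-1/2}$, $D^{-1/6}$ and $D^{-1/14}$ for one, two and three rounds (Theorems~\ref{thm:par} and~\ref{thm:parconv}). No fixed number of rounds guarantees a bounded loss. In contrast, $6\log_2\ln(1/D)$ rounds bring both MSE and cost within universal constant factors of Shannon's limit, and $(1-o(1))\log_2\ln(1/D)$ rounds are necessary for this.

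The rate needed by dense WSNs has mostly been studied for Gaussian fields. Marco \emph{et al.} \cite{Marco} showed that the joint entropy of identically quantized samples diverges with the density. Kashyap \emph{et al.} \cite{Kashyap}, in the work closest to ours, showed that distributed block codes stay within a field-dependent constant of the centralized rate when the snapshots are Gaussian and i.i.d.; see also \cite{NP}. One-bit comparators have been used for field reconstruction \cite{Kumar,Wang} and for Kalman filtering with feedback \cite{SOI}. Interaction among high-resolution quantizers is studied in \cite{Sun}. For a single causal encoder \cite{NG}, the general comparisons with $R(D)$ known to us are additive, with a loss of a constant number of bits per sample \cite{Ziv,LZ,DO}; see \cite{Cont} for a recent bound of this kind under a maximum error criterion.

In contrast to these additive bounds, ours are multiplicative, so they remain informative far below one bit per reading. The analysis draws on several known ideas. Splitting the rate into information about a reference description and a remainder is the rate-loss argument of \cite{Zamir,Kashyap}. The exchange of estimation error for information parallels Duncan's theorem \cite{Duncan} and the pinning lemma \cite{Montanari}. Sampling in proportion to the residual variance appears in \cite{RPC}, and random cuts whose density grows away from a center appear in \cite{MS}. Our first converse combines an unstable mode, as in data-rate theorems \cite{Nair}, with the score argument of \cite{BHO}. Doubly exponential schedules and $\log\log$ round counts are familiar from batched bandits \cite{Perchet}.

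The rest of the paper is arranged as follows. Sec.~\ref{sec:model} gives the model and a preliminary result. Secs.~\ref{sec:seq} and~\ref{sec:par} treat the sequential and parallel schemes, and Sec.~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{System Model}\label{sec:model}

\begin{table}[t]
\caption{Main notation}\label{tab:not}
\centering
\begin{tabular}{|c|l|c|l|}
\hline
$N_S$, $T$ & number of SNs and of slots & $m=N_ST$ & number of readings\\\hline
$X_{n,k}$, or $X_i$ & reading of SN $n$ in slot $k$ & $\omega$ & common randomness\\\hline
$\Pi$ & all messages of the SNs & $J$ & rounds per slot\\\hline
$\bar M$, $\bar C$ & MSE and cost per reading & $\nu_{c,\sigma}$ & threshold intensity\\\hline
$U$ & centralized description & $R(D)$ & rate-distortion function\\\hline
\end{tabular}
\end{table}

\noindent Table~\ref{tab:not} summarizes the notation. SN $n\in\{1,\dots,N_S\}$ observes $X_{n,k}\in\mathbb R$ in slot $k\in\{1,\dots,T\}$. The \emph{field} $\mathbf X$ is the vector of all $m=N_ST$ readings, which we also index by $i=(n,k)$. Its law is known to the FC, and is arbitrary except that $\E[X_i^2]<\infty$. The common randomness $\omega$ is independent of $\mathbf X$. Entropies are in nats, $h$ is the binary entropy function, and $\chi$ is the indicator function.

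A slot consists of finitely many \emph{rounds}, each with three phases:
\begin{enumerate}
\item \emph{FC instruction}, a function of $\omega$ and of all earlier messages;
\item \emph{Transmission to FC}, simultaneously by all SNs;
\item \emph{Estimation at FC}, by Bayes' rule.
\end{enumerate}

\subsection{Transmission and estimation}
\noindent The message of an SN lies in a countable alphabet, and is a function of the instruction and of that SN's present and past readings. An idle SN sends a constant message. At the end of slot $k$, the FC outputs the conditional mean $\hat X_{n,k}$ of $X_{n,k}$ given $\omega$ and the messages received so far. This estimate is never revised. A \emph{scheme} is any choice of instructions and encoders of this form. In particular, a scheme may use local filtering and arbitrary quantizers.

\subsection{Performance metrics and benchmark}
\noindent Let $\Pi$ denote all the messages. The MSE and the cost per reading are
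\begin{align}
\bar M=\frac1m\sum_i\E[(X_i-\hat X_i)^2],\qquad \bar C=\frac1mH(\Pi|\omega).
\end{align}
As in \cite{Marco}, simultaneous messages are charged their joint entropy, which corresponds to ideal Slepian--Wolf coding. Information conveyed by silence, timing or the identity of a transmitter is charged as well. Feedback, sensing and computation are not charged. The FC estimates the readings themselves, so any sensing noise is part of the field.

A \emph{description} is a random variable $U$, jointly distributed with $\mathbf X$. We always take $(\mathbf X,U)$ independent of $\omega$. Let
\begin{align}
\rho_U=\frac1mI(\mathbf X;U),\qquad D_U=\frac1m\sum_i\E[\Var(X_i|U)],\qquad
R(D)=\inf\{\rho_U:D_U\le D\}.
\end{align}
Taking $(\omega,\Pi)$ as the output of a test channel shows that every scheme satisfies $\bar C\ge R(\bar M)$. The same bound applies to a centralized encoder with unlimited delay. Throughout, we consider the nontrivial case $D>0$, $R(D)>0$. Finite variances ensure that $R(D)<\infty$.

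\subsection{FC instruction policy}
\noindent Our policies only ask whether a current reading exceeds a threshold $t$. If the FC's estimate of the reading is $c$, with uncertainty $\sigma>0$, thresholds are drawn with intensity proportional to
\begin{align}\label{eq:nu}
\nu_{c,\sigma}(t)\triangleq\sigma g\Big(\frac{t-c}{\sigma}\Big),\qquad
g(z)\triangleq\frac{|z|}{\ln(1+|z|)},\quad g(0)\triangleq1.
\end{align}
We call these policies myopic because they do not look ahead to other SNs or later slots. Unlike the MP of \cite{P2}, they are not defined as minimizers of a one-step cost. The next proposition explains the choice (\ref{eq:nu}).

\begin{propos}\label{prop:scalar}
Let $X$ have mean $c$ and variance at most $\sigma^2$, and let $U$ be any random variable. Put $d=\E[\Var(X|U)]$ and $Y_t=\chi(X>t)$. Then
\begin{align}
\Var(X)-d&\le c_1\int_{\mathbb R}I(U;Y_t)\,\nu_{c,\sigma}(t)\dd t,& c_1&\triangleq4+2\pi,\label{eq:info}\\
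\int_{\mathbb R}H(Y_t|U)\,\nu_{c,\sigma}(t)\dd t&\le c_2\,\sigma\sqrt d,& c_2&\triangleq3\sqrt{5/2}.\label{eq:waste}
\end{align}
\end{propos}
\noindent\emph{Proof:} See Appendix~\ref{app:scalar}.\eop

\noindent By (\ref{eq:info}), whenever $U$ predicts a reading better than the FC does, the answers reveal information about $U$. This cannot happen too often, since at most $I(\mathbf X;U)$ nats can ever be revealed. By (\ref{eq:waste}), little entropy is spent on anything else. The logarithm in $g$ makes both bounds hold without conditions on the tails.

\section{Myopic Policy: Sequential scheme}\label{sec:seq}
\noindent In this section, the number of rounds is unrestricted. We first bound the performance of the MP, and then show that the bound has the best possible order.

\subsection{Performance of the MP}
\noindent We define the policy for readings with finitely many values. Other readings are first passed through a fixed, fine quantizer at each SN.

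\smallskip
\noindent\textbf{SEQ-MP}: Fix $\lambda>0$. In each slot, the FC visits the SNs in turn, and repeats the following step at the current SN. Let $c$, $V$ and $[x_-,x_+]$ be the mean, the variance and the convex hull of the support of the current reading under the FC's belief. Let
\[
W=\int_{x_-}^{x_+}\nu_{c,\sqrt V}(t)\dd t,
\]
with $W=0$ if $V=0$. With probability $\lambda/(\lambda+W)$, the FC leaves this SN. Otherwise, it draws $t\in(x_-,x_+)$ with density $\nu_{c,\sqrt V}/W$, receives $\chi(X_{n,k}>t)$, and updates its belief.\eop

\smallskip
\noindent Each answer shrinks the support, so the number of steps is bounded.

\begin{thm}\label{thm:seq}
\emph{i)} If the readings take finitely many values, then for every $\lambda>0$ and every description $U$, SEQ-MP satisfies
\begin{align}\label{eq:seq}
\bar M\le D_U+c_1\lambda\rho_U,\qquad
\bar C\le\rho_U+\frac{c_2}{\lambda}\sqrt{D_U(D_U+c_1\lambda\rho_U)}.
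\end{align}
\emph{ii)} Consider any field with finite variances, any $D>0$ with $R(D)>0$, and any $\epsilon>0$. For a suitable $\lambda$ and a sufficiently fine quantizer, SEQ-MP satisfies
\begin{align}
\bar M\le(1+\epsilon)^2D,\qquad \bar C\le\Big(1+\frac{50}{\epsilon}\Big)R(D).
\end{align}
\end{thm}
\noindent\emph{Proof:} See Appendix~\ref{app:seq}.\eop

\noindent The description $U$ appears only in the analysis. The policy needs no codebook, and $\lambda$ is its only tuning parameter. If $R(D/4)\le\gamma R(D)$, then the theorem with $\epsilon=1$ gives MSE $D$ at cost at most $51\gamma R(D)$. At that MSE, no combination of look-ahead, local filtering and block coding can therefore save more than a factor $51\gamma$.

\begin{remark}
The mechanism is easiest to see for a variance threshold rule like that of \cite[Corollary~1]{P2}. Let the field be Gaussian, and let each SN in turn report its exact reading if the FC's variance exceeds $\beta D$, where $\beta>1$. This schedule is deterministic. If $\E[\Var(X_i|U)]\le D$ for all $i$, each report carries at least $\frac12\ln\beta$ nats about $U$, given the earlier ones. Hence there are at most $2I(\mathbf X;U)/\ln\beta$ reports. Prop.~\ref{prop:scalar} replaces this Gaussian calculation by one that holds for every law and also accounts for the entropy of the reports.
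\end{remark}

\subsection{Worst-case optimality}
\begin{thm}\label{thm:seqconv}
For every $\epsilon>0$, there are a Gaussian field and a $D>0$ with $R(D)>0$ such that every scheme with $\bar M\le(1+\epsilon)^2D$ satisfies
\begin{align}
\bar C\ge\Big(1+\frac1{11\epsilon}\Big)R(D).
\end{align}
\end{thm}
\noindent\emph{Proof:} See Appendix~\ref{app:seqconv}.\eop

\noindent Thus the worst-case relative excess cost is $\Theta(1/\epsilon)$ over the whole range $\epsilon\in(0,\infty)$. Small $\epsilon$ corresponds to approaching Shannon's distortion, and large $\epsilon$ to approaching Shannon's rate.

\subsection{Implementation on one collision channel}
\noindent SEQ-MP may ask many questions whose answers are almost certain. These need not be asked separately. Suppose that the SNs share one channel, that the FC gives an instruction before each channel use, and that it observes only whether the channel is idle or busy.

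\begin{propos}\label{prop:channel}
SEQ-MP can be implemented with at most $2N_S\bar C/\ln2+2$ channel uses per slot on average. Any protocol for this channel with MSE $\bar M$ needs at least $N_SR(\bar M)/\ln2$ uses per slot on average.
\end{propos}
\noindent\emph{Proof:} See Appendix~\ref{app:channel}.\eop

\noindent The cost of the sequential scheme therefore has an operational meaning that does not rely on Slepian--Wolf coding.

\section{Myopic Policy: Parallel scheme}\label{sec:par}
\noindent We now allow at most $J$ rounds per slot. The frame of \cite{P1,P2} corresponds to $J=1$. In this section, the readings lie in $[0,1]$, so $R(D)>0$ implies $D<1/4$. We write
\begin{align}
L\triangleq\ln(1/D)>\ln4,\qquad K_J\triangleq D^{-1/(2^{J+1}-2)}.
\end{align}

\subsection{Performance of the MP}
\noindent\textbf{PAR-MP}: Fix $\lambda_1,\dots,\lambda_J>0$. Before round $j$ of slot $k$, let $c$ and $V$ be the mean and variance of $X_{n,k}$ under the FC's belief. The FC assigns to SN $n$ a Poisson process of thresholds on $[0,1]$ with intensity $\nu_{c,\sqrt{V+D}}(t)/\lambda_j$, independently for each $n$. Each SN reports how many of its thresholds lie below its reading.\eop

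\smallskip
Let $M_j$ be the MSE per reading when each reading is estimated after round $j$ of its slot. Then $1/4\ge M_0\ge\dots\ge M_J=\bar M$. Let $H_j$ be the entropy of the messages of round $j$, given $\omega$ and all earlier messages, summed over the slots and divided by $m$. For a description $U$, let $E_j$ be the same quantity with $U$ added to the conditioning, and let $I_j=H_j-E_j\ge0$. By the chain rule and data processing,
\begin{align}\label{eq:budget}
\sum_jI_j=\frac1mI(U;\Pi|\omega)\le\rho_U,\qquad
\bar C=\sum_jH_j\le\rho_U+\sum_jE_j.
\end{align}

\begin{propos}\label{prop:round}
If $D_U\le D$, then PAR-MP satisfies, for every $j$,
\begin{align}
E_j&\le\frac{c_2}{\lambda_j}\sqrt{(M_{j-1}+D)D},\label{eq:r1}\\
M_j&\le D+2L^2\lambda_jI_j.\label{eq:r2}
\end{align}
If the $\kappa$ rounds $j-\kappa+1,\dots,j$ use the same multiplier $\lambda$, then
\begin{align}\label{eq:r3}
M_j\le8L^{1/\kappa}\,\frac{\lambda}{\kappa}\sum_{l=j-\kappa+1}^{j}H_l.
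\end{align}
\end{propos}
\noindent\emph{Proof:} See Appendix~\ref{app:round}.\eop

\noindent The factors involving $L$ arise because the thresholds are matched to the belief at the start of a round, which the answers of the other SNs then change. The mismatches of successive rounds telescope. This is why the loss in (\ref{eq:r3}) is only $L^{1/\kappa}$.

\begin{thm}\label{thm:par}
Consider any field with values in $[0,1]$ and any $D>0$ with $R(D)>0$.

\noindent\emph{i)} For every $J\ge1$, PAR-MP with $J$ rounds per slot and suitable multipliers satisfies
\begin{align}
\bar M\le2D,\qquad \bar C\le18JL^2K_J\,R(D).
\end{align}
\emph{ii)} PAR-MP with at most $6\log_2L$ rounds per slot and suitable multipliers satisfies
\begin{align}
\bar M\le c_0D,\qquad \bar C\le3R(D),\qquad c_0\triangleq6^8.
\end{align}
\end{thm}
\noindent\emph{Proof:} See Appendix~\ref{app:par}.\eop

\noindent The constant $c_0$ is large and has not been optimized. Part ii) should be read as a scaling law.

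\subsection{Worst-case optimality}
\begin{thm}\label{thm:parconv}
Let $J\ge1$, $\beta\ge1$ and $D\in(0,1/4)$ satisfy $K_J\ge12\beta J$. There is a field with values in $[0,1]$ and $R(D)>0$ such that every scheme with at most $J$ rounds per slot and $\bar M\le\beta D$ satisfies
\begin{align}
\bar C\ge\frac{K_J}{144\beta JL}\,R(D).
\end{align}
\end{thm}
\noindent\emph{Proof:} See Appendix~\ref{app:parconv}.\eop

\noindent In the field used in the proof, a group of SNs usually sees one common value plus a little noise, but occasionally splits into independent subgroups. Questioning most of the subgroups in advance wastes entropy on the noise. A cheap scheme can thus uncover only one level of splitting per round.

Let $\Psi_J(D)$ be the worst-case ratio between the least cost of a $J$-round scheme with $\bar M\le2D$ and $R(D)$. The worst case is over all $N_S$, $T$ and all fields with values in $[0,1]$ and $R(D)>0$.

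\begin{corol}
\emph{i)} For every fixed $J$,
\begin{align}
\lim_{D\to0}\frac{\ln\Psi_J(D)}{\ln(1/D)}=\frac1{2^{J+1}-2}.
\end{align}
\emph{ii)} Fix $\beta\ge c_0$ and $\beta'\ge3$. As $D\to0$, the least $J$ that guarantees $\bar M\le\beta D$ and $\bar C\le\beta'R(D)$ on all these fields lies between $(1-o(1))\log_2\ln(1/D)$ and $6\log_2\ln(1/D)$.
\end{corol}
\noindent Both parts follow from Theorems~\ref{thm:par} and~\ref{thm:parconv}. For the lower bound in ii), note that $J\le(1-\eta)\log_2L$ implies $K_J\ge\exp(L^\eta/2)$, which outgrows every power of $L$.

\section{Conclusions}\label{sec:concl}
\noindent We have compared zero-delay estimation under quality feedback with centralized compression without a delay constraint, using the entropy of the messages as the cost. For every field with finite variances, memoryless comparators driven by a myopic rule come within a factor $1+\epsilon$ of Shannon's root-MSE at a relative excess cost $O(1/\epsilon)$. This order is optimal in the worst case. For bounded fields, we have found the exact worst-case exponent of the loss for each number of feedback rounds, and shown that $\Theta(\log\log(1/D))$ rounds per slot make the loss bounded. The policies require the FC to compute posterior moments, which may be expensive. Our results do not cover noisy feedback, sensing costs, or the estimation of a hidden signal below the noise level of the readings.

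\appendices

\section{}\label{app:scalar}
\noindent\emph{Proof of Prop.~\ref{prop:scalar}:}
Both sides of each inequality scale with $\sigma^2$, so we take $c=0$ and $\sigma=1$. Since $g(z)=\int_0^1(1+|z|)^s\dd s$, the function $g$ is increasing and concave in $|z|$, and is $\frac12$-Lipschitz. In particular,
\begin{align}\label{eq:g}
1\le g(z)\le1+|z|/2,\qquad g(sz)\le\max\{1,s\}g(z)\quad(s\ge0).
\end{align}

We first prove (\ref{eq:info}). Let $p_t=\Prob(X>t)$ for $t\ge0$ and $p_t=\Prob(X\le t)$ for $t<0$. By Cantelli's inequality, $p_t\le1/(1+t^2)$. Fix a value $u$ of $U$, and let $p'_t$ be the corresponding conditional probability. Put $\Delta_t=|p'_t-p_t|$ and $y=\int\Delta_t\dd t$, so that $y\ge|\E[X|U=u]|$.

For every real $\theta$, the binary divergence satisfies
\[
\mathrm{kl}(p'\|p)\ge\theta p'-\ln(1-p+pe^\theta)\ge\theta(p'-p)-p(e^\theta-1-\theta).
\]
For $b\ge0$ and $t\neq0$, let $\ell=\ln(1+|t|)$ and $s=\min\{1,b/|t|\}$. Choose $\theta=\pm s\ell$, with the sign of $p'_t-p_t$. The power series of the exponential gives $e^\theta-1-\theta\le s^2(|t|-\ell)$. Multiplying by $g(t)=|t|/\ell$, we obtain
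\[
g(t)\,\mathrm{kl}(p'_t\|p_t)\ge\min\{|t|,b\}\Delta_t-b^2p_t\frac{g(t)-1}{|t|}
\ge b\Delta_t-(b-|t|)^+-\frac{b^2}{2(1+t^2)}.
\]
The right-hand side integrates to $by-b^2(1+\pi/2)$, which equals $y^2/c_1$ for $b=y/(2+\pi)$. Averaging over $u$ and using $\Var(\E[X|U])=\Var(X)-d$ proves (\ref{eq:info}).

For (\ref{eq:waste}), let $Z$ have mean $0$ and variance $1$. Define its tail probabilities $\tau_z$ in the same way as $p_t$, so that $\int|z|\tau_z\dd z=1/2$. We have $h(\tau)\le\theta\tau+\ln(1+e^{-\theta})\le\theta\tau+e^{-\theta}$. The choice $\theta=3\ln(1+|z|)$ gives
\[
\int g(z)h(\tau_z)\dd z\le\frac32+2\int_0^\infty\frac{1+z/2}{(1+z)^3}\dd z=3.
\]
Given $U=u$, let $X$ have mean $c_u$ and standard deviation $s_u$. By (\ref{eq:g}) and the Lipschitz property, $g(c_u+s_uz)\le(\max\{1,s_u\}+|c_u|/2)g(z)$. Substituting $t=c_u+s_uz$, we obtain
\[
\int g(t)H(Y_t|U=u)\dd t\le3s_u\Big(\max\{1,s_u\}+\frac{|c_u|}2\Big)
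\le3s_u\sqrt{\tfrac54(1+s_u^2+c_u^2)}.
\]
This also holds trivially if $s_u=0$. Since $\E[s_U^2]=d$ and $\E[s_U^2+c_U^2]\le1$, the Cauchy--Schwarz inequality gives (\ref{eq:waste}).\eop

\section{}\label{app:seq}
\noindent\emph{Proof of Theorem~\ref{thm:seq}:}
Number the steps by $r$, over all SNs and slots. Step $r$ uses a fresh independent component $\omega_r$ of $\omega$. Let $\mathcal G_r$ consist of the earlier components and answers. It determines the current index $i_r$ and the values $V_r$, $W_r$. Under the belief given $\mathcal G_r$, let $d_r$ be the expected conditional variance of $X_{i_r}$ given $U$. Let $S_r$ indicate that the FC leaves the SN at step $r$. Then $\E[S_r|\mathcal G_r]=\lambda/(\lambda+W_r)$. Terms after the last step are taken to be zero.

The answer $Y_t$ is constant for $t\notin[x_-,x_+]$, so the integrals in Prop.~\ref{prop:scalar} may be restricted to this interval. In it, a threshold is asked with density $\nu/(\lambda+W_r)$. The chain rule and Prop.~\ref{prop:scalar}, applied conditionally on $\mathcal G_r$, give
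\begin{align}
I(U;\Pi|\omega)&\ge\sum_r\E\Big[\frac{V_r-d_r}{c_1(\lambda+W_r)}\Big]
=\frac1{c_1\lambda}\sum_r\E[S_r(V_r-d_r)],\label{eq:s1}\\
H(\Pi|\omega,U)&\le\sum_r\E\Big[\frac{c_2\sqrt{V_rd_r}}{\lambda+W_r}\Big]
=\frac{c_2}{\lambda}\sum_r\E\big[S_r\sqrt{V_rd_r}\big].\label{eq:s2}
\end{align}
Put $M'=\frac1m\sum_r\E[S_rV_r]$ and $D'=\frac1m\sum_r\E[S_rd_r]$. Each reading is left exactly once, and $S_r$ is independent of $(\mathbf X,U)$ given $\mathcal G_r$. Thus $M'$ is the MSE of the estimates held when the readings are left, and $\bar M\le M'$. Also, $d_r$ is at most the conditional MSE of the estimator $\E[X_i|U]$ for $i=i_r$, so $D'\le D_U$.

Since $I(U;\Pi|\omega)\le m\rho_U$, (\ref{eq:s1}) gives $M'\le D_U+c_1\lambda\rho_U$. By (\ref{eq:s2}) and Cauchy--Schwarz,
\[
\bar C=\frac{I(U;\Pi|\omega)+H(\Pi|\omega,U)}m\le\rho_U+\frac{c_2}{\lambda}\sqrt{M'D'}.
\]
This proves i).

If $D_U\le D$ and $\rho_U\le\rho$, with $\rho>0$, take $\lambda=\epsilon(2+\epsilon)D/(c_1\rho)$. Since $c_1c_2<49$, (\ref{eq:seq}) yields
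\begin{align}\label{eq:s3}
\bar M\le(1+\epsilon)^2D,\qquad\bar C\le(1+49/\epsilon)\rho.
\end{align}
To prove ii), fix a small $\eta>0$. Choose $U$ with $D_U\le D$ and $\rho_U\le(1+\eta)R(D)$. Choose finite-valued functions $X'_i$ of $X_i$ with $\E[(X_i-X'_i)^2]\le\eta^2D$. As a description of $\mathbf X'$, $U$ has distortion at most $(1+\eta)^2D$ and rate at most $\rho_U$. Apply (\ref{eq:s3}) to $\mathbf X'$, with $\epsilon'$ defined by $(1+\epsilon')(1+\eta)+\eta=1+\epsilon$. By the triangle inequality, the MSE for $\mathbf X$ is at most $(1+\epsilon)^2D$. The cost is at most $(1+49/\epsilon')(1+\eta)R(D)$, which is below $(1+50/\epsilon)R(D)$ for small $\eta$.\eop

\section{}\label{app:seqconv}
\noindent\emph{Proof of Theorem~\ref{thm:seqconv}:}
Let $a>1$, $\eta>0$ and $N_S=T$. With $\Theta,Z_1,\dots,Z_T$ independent standard Gaussians, set
\[
X_{k,k}=a^k\Theta+Z_k,\qquad X_{n,k}=0\quad(n\ne k),\qquad mD=(1+\eta)T.
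\]
Below, $o(1)$ refers to the limit $T\to\infty$, then $a\to1$, then $\eta\to0$, and is uniform over schemes. For large $T$, the average variance of this Gaussian field exceeds $D$, so $R(D)>0$. Let $U$ be $\Theta$ plus independent Gaussian noise of variance $\eta a^{-2T}$. Then $D_U\le D$, and therefore
\begin{align}\label{eq:c0}
mR(D)\le\tfrac12\ln(1+a^{2T}/\eta)=(1+o(1))T\ln a.
\end{align}
Consider a scheme with $\bar M\le(1+\epsilon)^2D$. Put $H=H(\Pi|\omega)$ and $H'=H(\Pi|\omega,\Theta)$. We may assume $H\le(1+1/\epsilon)mR(D)$, so that $H'/T=o(1)$.

\emph{1) Information about the noise.}
Given $(\omega,\Theta)$, each message depends on only one $Z_n$, apart from earlier messages. Hence the noise vectors that produce a given $\Pi$ form a product set $\prod_nA_n$, and the $Z_n$ remain independent given $(\omega,\Theta,\Pi)$. Let $\gamma$ be the standard Gaussian measure, and define
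\[
H'_n=-\E[\ln\gamma(A_n)],\qquad\zeta_n=\E[Z_n|\omega,\Theta,\Pi].
\]
Then $\sum_nH'_n=H'$. Moreover, $\Theta,\zeta_1,\dots,\zeta_T$ are orthogonal, because $\E[\zeta_n\zeta_l]=\E[Z_nZ_l]=0$ for $n\ne l$ and $\E[\Theta\zeta_n]=\E[\Theta Z_n]=0$. We claim that
\begin{align}\label{eq:c1}
\E[\zeta_n^2]\le2H'_n,\qquad\E|\zeta_n|\le3.4H'_n.
\end{align}
If $\gamma(A)=p$, Jensen's inequality gives $\exp(\theta\E[Z|Z\in A])\le e^{\theta^2/2}/p$ for all $\theta$. Hence $|\E[Z|Z\in A]|\le\sqrt{2\ln(1/p)}$, which proves the first bound. For the second, fix $\omega$, $\Theta$ and $(Z_l)_{l\ne n}$. As $Z_n$ varies, the sets $A_n$ partition $\mathbb R$. A cell with $p\le1/2$ satisfies
\[
\Big|\int_Az\dd\gamma\Big|\le p\sqrt{2\ln(1/p)}\le1.7\,p\ln(1/p).
\]
At most one cell has $p>1/2$, and its integral is minus the sum of the others. Summing over the cells and averaging proves the claim.

\emph{2) Accuracy about $\Theta$.}
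Let $\hat\Theta_k$ and $\hat Z_k$ be the FC's conditional means of $\Theta$ and $Z_k$ at the end of slot $k$. Define $\delta_k^2=\E[(\Theta-\hat\Theta_k)^2]>0$, $e_k=a^k\delta_k$ and $\bar e^2=\frac1T\sum_ke_k^2$. The two brackets in
\[
X_{k,k}-\hat X_{k,k}=[Z_k-\zeta_k]+[a^k(\Theta-\hat\Theta_k)+\zeta_k-\hat Z_k]
\]
are orthogonal, and the first has second moment $1-\E[\zeta_k^2]$. Also, $\E[(\zeta_k-\hat Z_k)^2]\le\E[\zeta_k^2]$, since $\hat Z_k$ is a projection of $\zeta_k$. By (\ref{eq:c1}) and the triangle inequality,
\begin{align}\label{eq:c2}
\bar e\le\sqrt{(1+\epsilon)^2(1+\eta)-1+2H'/T}+\sqrt{2H'/T}=\sqrt{\epsilon(2+\epsilon)}+o(1).
\end{align}
The Gaussian rate-distortion bound for $\Theta$ then gives
\begin{align}\label{eq:c3}
H-H'=I(\Theta;\Pi|\omega)\ge\ln\frac1{\delta_T}\ge T\ln a-\ln(\sqrt T\bar e)\ge(1-o(1))T\ln a.
\end{align}

\emph{3) Accuracy about $\Theta$ forces information about the noise.}
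Given $\omega$ and $X_{1,1},\dots,X_{k,k}$, the estimate $\hat\Theta_k$ is fixed and $\Theta$ is Gaussian. The derivative of its log-density is $\sum_{n\le k}a^nZ_n-\Theta$. We integrate by parts and then condition on $(\omega,\Theta,\Pi)$. For every Lipschitz function $\varphi$, this gives
\[
\E[\varphi'(\hat\Theta_k-\Theta)]
=\E\Big[\varphi(\hat\Theta_k-\Theta)\Big(\sum_{n\le k}a^n\zeta_n-\Theta\Big)\Big].
\]
First take $\varphi(x)=x$, and use Cauchy--Schwarz and orthogonality. Next let $\varphi$ clip $x$ to $[-2\delta_k,2\delta_k]$; the left-hand side is then at least $3/4$ by Chebyshev's inequality. With (\ref{eq:c1}), the two choices yield
\[
\frac1{e_k^2}\le2\sum_{n\le k}a^{2(n-k)}H'_n+a^{-2k},\qquad
\frac3{8e_k}\le3.4\sum_{n\le k}a^{n-k}H'_n+a^{-k}.
\]
Summing over $k$ and using Jensen's inequality, we find
\[
\frac T{\bar e^2}\le\frac{2H'+1}{1-a^{-2}},\qquad
\frac{3T}{8\bar e}\le\frac{3.4H'+1}{1-a^{-1}}.
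\]
By (\ref{eq:c2}), it follows that
\[
\frac{H'}{T\ln a}\ge\max\Big\{\frac1{\epsilon(2+\epsilon)},\frac{0.11}{\sqrt{\epsilon(2+\epsilon)}}\Big\}-o(1)
\ge\frac{0.098}{\epsilon}-o(1).
\]
Here we used the first term for $\epsilon\le8$ and the second for $\epsilon\ge8$. Since $0.098>1/11$, the theorem follows from (\ref{eq:c0}) and (\ref{eq:c3}).\eop

\section{}\label{app:channel}
\noindent\emph{Proof of Prop.~\ref{prop:channel}:}
Call the less likely answer to a question a \emph{surprise}, with ties broken by a fixed rule. Since $h(p)\ge2p\ln2$ for $p\le1/2$, the expected number of surprises is at most $m\bar C/(2\ln2)$. Cut the sequence of answers into segments, each ending at a surprise or at the end of a slot.

At the start of a segment, the FC uses $\omega$ to list the questions that it would ask in the rest of the slot if no surprise occurred. The segment is determined by the position $P$ of the first surprise, with $P=\infty$ if there is none. One channel use decides whether $P\le j$: an SN transmits if its reading gives the surprising answer to any of its questions among the first $j$.

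By the theorem of Gilbert and Moore \cite{GM}, a variable $P$ on a finite ordered set can be identified with at most $H(P)/\ln2+2$ such comparisons on average. We apply this to each segment, conditionally on $\omega$ and the past. These conditional entropies add up to $m\bar C$. The expected total number of uses is thus at most
\[
\frac{m\bar C}{\ln2}+2\Big(T+\frac{m\bar C}{2\ln2}\Big)=\frac{2m\bar C}{\ln2}+2T.
\]
Conversely, given $\omega$, the complete idle/busy strings of any protocol form a prefix-free set. Their mean length is at least their entropy in bits, which is at least $mR(\bar M)/\ln2$.\eop

\section{}\label{app:round}
\noindent\emph{Proof of Prop.~\ref{prop:round}:}
Each round uses a fresh independent component of $\omega$. Fix round $j$ of slot $k$, and condition on the FC's knowledge before it. Let $\nu_n/\lambda_j$ be the intensity for SN $n$, and let $Y_{n,t}=\chi(X_{n,k}>t)$. Given the thresholds, the messages $\Pi_{k,j}$ are equivalent to the answers $Y_{n,t}$ at the thresholds.

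Give each threshold an independent uniform mark in $[0,1]$. Let $\mathcal F_s$ consist of the thresholds with marks below $s$ and their answers. The Mecke equation \cite[Theorem~4.1]{LP} states that a Poisson process $\mathcal P$ with intensity measure $\mu$ satisfies $\E\sum_{x\in\mathcal P}f(x,\mathcal P\setminus\{x\})=\int\E[f(x,\mathcal P)]\,\mu(\mathrm dx)$ for measurable $f\ge0$. We apply it to the chain rule, taken in the order of the marks. For $W=U$ or $W=\mathbf X$, this gives
\begin{align}\label{eq:mecke}
I(W;\Pi_{k,j}|\omega)=\frac1{\lambda_j}\sum_n\int_0^1\!\!\int_0^1I(W;Y_{n,t}|\mathcal F_s)\,\nu_n(t)\dd t\dd s.
\end{align}

\emph{1) Proof of (\ref{eq:r1}).}
Subadditivity of entropy gives
\[
H(\Pi_{k,j}|\omega,U)\le\frac1{\lambda_j}\sum_n\int_0^1H(Y_{n,t}|U)\,\nu_n(t)\dd t.
\]
Apply (\ref{eq:waste}) with $\sigma^2=V+D$, average over the past, and sum over the slots. The variances $V$ average to $M_{j-1}$, and the values $d$ average to at most $D_U\le D$. Cauchy--Schwarz gives (\ref{eq:r1}).

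\emph{2) Proof of (\ref{eq:r2}).}
Since $1/\sigma\le e^{L/2}$, $g\ge1$ and $\ln(1+z)\le\ln z+1/z$,
\[
\frac12\int_0^1\frac{\mathrm dt}{\nu_n(t)}\le\int_0^{e^{L/2}}\frac{\mathrm dz}{g(z)}\le2+\frac{L^2}8\le2L^2.
\]
Take two laws on $[0,1]$ with distribution functions $F$ and $F'$. Their means differ by at most $\int_0^1|F'-F|\dd t$. By Cauchy--Schwarz and Pinsker's inequality, the square of this integral is at most $2L^2\int_0^1\mathrm{kl}(F'(t)\|F(t))\nu_n(t)\dd t$. Applied to the laws of $X_{n,k}$ given $\mathcal F_s$ and given $(\mathcal F_s,U)$, this yields
\[
\E[\Var(X_{n,k}|\mathcal F_s)]-\E[\Var(X_{n,k}|\mathcal F_s,U)]
\le2L^2\int_0^1I(U;Y_{n,t}|\mathcal F_s)\,\nu_n(t)\dd t.
\]
Averaged over the past and over all readings, the left-hand side is at least $M_j-D$. Now (\ref{eq:mecke}) with $W=U$ gives (\ref{eq:r2}).

\emph{3) Proof of (\ref{eq:r3}).}
For a law on $[0,1]$, define
\[
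a(x)=\inf_{y\in\mathbb R}\Prob(|X-y|>x),\qquad x\ge0.
\]
This function is non-increasing and vanishes for $x\ge1/2$. If $X'$ is an independent copy of $X$, then $\Prob(|X-X'|>2x)\le2a(x)$. Hence
\begin{align}\label{eq:var}
\Var(X)=\int_0^\infty y\,\Prob(|X-X'|>y)\dd y\le8\int_0^{1/2}x\,a(x)\dd x.
\end{align}
Let $F$ be the distribution function. For $u\in(0,1/2)$, the set $\{t:u<F(t)<1-u\}$ is an interval with endpoints $t_-=\inf\{t:F(t)>u\}$ and $t_+=\inf\{t:F(t)\ge1-u\}$. Since $\Prob(X\notin[t_-,t_+])\le2u$, its half-length exceeds every $x$ with $a(x)>2u$. For any $c$ and $\sigma_0>0$, the function $\nu_{c,\sigma_0}$ increases with $|t-c|$. Therefore
\[
\int_{t_-}^{t_+}\nu_{c,\sigma_0}(t)\dd t\ge2\int_0^{1/2}\frac{x\,\chi(a(x)>2u)}{\ln(1+x/\sigma_0)}\dd x.
\]
Integrating against $h'(u)\dd u$ over $(0,1/2)$, we get
\[
\int_0^1h(F(t))\,\nu_{c,\sigma_0}(t)\dd t\ge2\int_0^{1/2}\frac{x\,h(a(x)/2)}{\ln(1+x/\sigma_0)}\dd x.
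\]
Put $\ell(z)=\ln(2\max\{1,z\})\ge\ln(1+z)$, and let $\sigma^2\ge\Var(X)$. By Chebyshev's inequality, $a(x)\le\min\{1,\sigma^2/x^2\}$. Thus $2h(a(x)/2)\ge a(x)\ln(2/a(x))\ge a(x)\ell(x/\sigma)$, and
\begin{align}\label{eq:stale}
\int_0^1h(F(t))\,\nu_{c,\sigma_0}(t)\dd t\ge\int_0^{1/2}x\,a(x)\frac{\ell(x/\sigma)}{\ell(x/\sigma_0)}\dd x.
\end{align}

We now remove the conditioning on the past. Let $a_{i,l}$ and $V_{i,l}$ refer to the belief about $X_i$ after round $l$ of its slot, and put $\ell_{i,l}(x)=\ell(x/\sqrt{V_{i,l}+D})$. Use (\ref{eq:mecke}) with $W=\mathbf X$, the bound $H(Y_{n,t}|\mathcal F_s)\ge H(Y_{n,t}|\mathcal F_1)$, and (\ref{eq:stale}). These give
\[
H_l\ge\frac1{m\lambda}\sum_i\int_0^{1/2}x\,\E\Big[a_{i,l}(x)\frac{\ell_{i,l}(x)}{\ell_{i,l-1}(x)}\Big]\dd x.
\]
As an infimum of martingales, $a_{i,l}(x)$ is a supermartingale in $l$. The ratio multiplying it is known after round $l$. For $l\le j$, replacing $a_{i,l}$ by $a_{i,j}$ therefore cannot increase the expectation.

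For $x\le1/2$, we have $\ln2\le\ell_{i,l}(x)\le L/2$. The product of the $\kappa$ ratios telescopes, so it is at least $1/L$. By the arithmetic--geometric mean inequality, their sum is at least $\kappa L^{-1/\kappa}$. With (\ref{eq:var}), we conclude that $\sum_lH_l\ge\kappa L^{-1/\kappa}M_j/(8\lambda)$, which is (\ref{eq:r3}).\eop

\section{}\label{app:par}
\noindent\emph{Proof of Theorem~\ref{thm:par}:}
Let $\rho=1.02R(D)$, and choose $U$ with $D_U\le D$ and $\rho_U\le\rho$. In both parts, all multipliers are fixed in advance, and Prop.~\ref{prop:round} is applied to the resulting policy.

\emph{i)} Let $y_j=K_J^{2^{J-j+1}-2}\ge1$. Then $y_0=1/D$, $y_J=1$ and $\sqrt{y_{j-1}}=K_Jy_j$. Choose $\lambda_j=y_jD/(2L^2\rho)$. By (\ref{eq:budget}) and (\ref{eq:r2}), $M_j\le(1+y_j)D$, and in particular $\bar M\le2D$. Moreover, $M_j+D\le3y_jD$ for all $j\ge0$. Thus (\ref{eq:r1}) gives $E_j\le2\sqrt3c_2L^2K_J\rho$. By (\ref{eq:budget}) and $L>\ln4$,
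\[
\bar C\le(1+2\sqrt3c_2JL^2K_J)\rho\le18JL^2K_JR(D).
\]

\emph{ii)} Now let $y_b=2^{(4/3)^b}$, and let $b^*$ be the least integer $b\ge0$ with $(3y_b)^8D\ge1$. Each slot consists of blocks of rounds, run in the order $b=b^*,\dots,1$. Block $b$ has $\kappa_b=\lceil\ln L/\ln y_b\rceil$ rounds, all with multiplier $405\kappa_by_b^5D/\rho$. If $b^*=0$, no round is used.

We show by induction that the MSE $M$ before block $b$ satisfies $M+D\le(3y_b)^8D$. This holds for $b=b^*$. If it holds for some $b\ge1$, then (\ref{eq:r1}) and $c_2<5$ give
\[
\sum_{j\in\text{block }b}E_j\le\frac{\rho}{y_b},\qquad\text{hence}\qquad
\sum_{j\in\text{block }b}H_j\le2\rho.
\]
Since $L^{1/\kappa_b}\le y_b$, (\ref{eq:r3}) bounds the MSE after the block by $6480y_b^6D$. Adding $D$ gives at most $3^8y_b^6D=(3y_{b-1})^8D$, which completes the induction.

At the end, $\bar M\le(3y_0)^8D=6^8D$. Using $(4/3)^b\ge1+b/3$, we also obtain
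\[
\bar C\le\rho\Big(1+\sum_{b\ge1}2^{-1-b/3}\Big)\le2.93\rho\le3R(D).
\]
Finally, if $b^*\ge1$, then $y_{b^*-1}^8<1/D$. This implies $(4/3)^{b^*}<L$, so $b^*<3\log_2L$. The number of rounds is at most $b^*+\sum_{b\ge1}(3/4)^b\log_2L\le6\log_2L$.\eop

\section{}\label{app:parconv}
\noindent\emph{Proof of Theorem~\ref{thm:parconv}:}

\emph{1) The field.}
Let $q_J=\lceil\sqrt{2\beta J}\rceil$, so that $q_J\ge2$ and $2\beta J\le q_J^2\le6\beta J$. Let $r=\lfloor K_J/(2q_J^2)\rfloor$. By assumption, $r\ge1$, and hence $r\ge K_J/(24\beta J)$. For $0\le l<J$, define
\[
q_l=rq_{l+1}^2,\qquad n_l=rq_l=q_l^2/q_{l+1}^2\ge4.
\]
Then $q_0=r^{2^J-1}q_J^{2^J}\le(K_J/2)^{2^J-1}\le1/(2\sqrt D)$. Consequently, $A\triangleq2q_0\sqrt{D/J}\le1$. The grids $G_l=\{0,A/q_l,2A/q_l,\dots,A\}$ are nested, $G_0\supset\dots\supset G_J$.

Take $T=1$. The SNs are the leaves of a tree of depth $J$, in which each vertex of depth $l<J$ has $n_l$ children. Thus $N_S=q_0^2/q_J^2$. Each such vertex $v$ has a flag, which is \emph{open} with probability $1/n_l$ and \emph{closed} otherwise. It also has a label $\Theta_v$, uniform on $\{0,\dots,q_l-1\}$. Each leaf $n$ has a fair bit $Z_n$. All these variables are independent.

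A vertex is \emph{reached} if all its proper ancestors are open. If leaf $n$ is reached, set $X_n=AZ_n$. Otherwise, let $v$ be its closed ancestor nearest to the root, of depth $l$, and set $X_n=A(\Theta_v+Z_n)/q_l$. The readings below a reached vertex of depth $l$ lie in $G_l$. Each vertex of depth $l$ is reached with probability $q_l^2/q_0^2$, so on average one vertex is reached at each depth.

\emph{2) A centralized description.}
Let $U$ list the flags and labels of the reached internal vertices, and the bits of the reached leaves. Then
\[
D_U\le\sum_{l<J}\frac{q_l^2}{q_0^2}\cdot\frac{A^2}{4q_l^2}=D.
\]
We apply the chain rule in order of depth, and use $q_{l+1}\le\sqrt{q_l}$ and $q_0\ge2^{J+1}$. This gives
\begin{align}\label{eq:treeR}
N_SR(D)\le H(U)\le(J+1)\ln2+\sum_{l<J}\ln q_l\le3\ln q_0\le\tfrac32L.
\end{align}

\emph{3) Hidden vertices.}
Fix $\omega$, and add idle rounds so that there are exactly $J$. Let $\Pi^l$ denote the messages of the first $l$ rounds. They determine the encoders of round $l+1$. Declare the root \emph{hidden}. A child $w$ of a vertex $v$ of depth $l$ is hidden if $v$ is hidden and open, and every leaf in the subtree of $w$ uses in round $l+1$ an encoder that is constant on $G_l$.

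Suppose that $v$, of depth $l$, is hidden. Change the variables in its subtree arbitrarily, including those of $v$. Only the readings in this subtree change, and they stay in $G_l$. In each round $j\le l$, their encoders were constant on $G_{j-1}\supset G_l$. By induction on $j$, $\Pi^l$ is unchanged, and hence so is the set of hidden vertices of depth $l$. This has two consequences:
\begin{itemize}
\item[(a)] Given $\Pi^l$ and the event that $v$ is hidden, the variables in the subtree of $v$ have their prior law.
\item[(b)] Given $\Pi^l$ and all flags and labels, the bits below the hidden vertices of depth $l$ are independent and fair.
\end{itemize}

\emph{4) The cost of uncovering them.}
For $v$ of depth $l<J$, let $k_v$ count the leaves below $v$ whose encoder in round $l+1$ is not constant on $G_l$. Let $s_l$ be the expected sum of $k_v$ over the hidden vertices of depth $l$. Each counted encoder separates some pair of adjacent points of $G_l$. By (a), with probability at least $3/(4q_l)$, the vertex $v$ is closed and $\Theta_v$ selects that pair. The message then reveals $Z_n$, given the flags and labels. By (b),
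\[
H(\Pi^{l+1}|\Pi^l)\ge\frac{3\ln2}{4q_l}s_l\ge\frac{s_l}{2q_l}.
\]
Let $u_l$ be the expected number of hidden vertices of depth $l$. A hidden open vertex $v$ has at least $n_l-k_v$ hidden children. Using (a) again,
\[
u_{l+1}\ge u_l-\frac{s_l}{n_l}\ge u_l-\frac2rH(\Pi^{l+1}|\Pi^l).
\]
Since $u_0=1$, summing over $l$ and averaging over $\omega$ gives $\E[u_J]\ge1-2N_S\bar C/r$.

By (a), each hidden leaf contributes a mean squared error of at least $A^2/4$. Hence
\[
\bar M\ge\frac{A^2}{4N_S}\E[u_J]=\frac{q_J^2D}{J}\E[u_J]\ge2\beta D\,\E[u_J].
\]
For the idle scheme, this shows that the average variance of the field exceeds $D$. As the alphabet is finite, $R(D)>0$. For a scheme with $\bar M\le\beta D$, it gives $\E[u_J]\le1/2$, so $N_S\bar C\ge r/4\ge K_J/(96\beta J)$. Together with (\ref{eq:treeR}), this proves the theorem.\eop

\end{document}
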